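# On the Optimality Gap of the Sierpiński Plan

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sierpiński plan maximizes the third mixed moment of three pairwise independent uniform random variables. We determine how much it loses when the marginals are perturbed. If the quantile functions move by at most $\varepsilon$, the loss is at most $\varepsilon^{5/2}$, up to a logarithmic factor. The exponent $5/2$ is attained in every non-affine Lipschitz direction. Hence the value of the $(3,2)$-multistochastic Monge–Kantorovich problem has an explicit second-order expansion at the uniform law. We compute it for geometric binary expansions, where it reveals a second-order transition at the point where the domination condition fails, and for fair $n$-sided dice, where the second term is determined by the odd part of $n$.

## 1. Introduction

The monotone coupling maximizes the covariance of two random variables whatever their laws are. For three pairwise independent variables, the first moment left undetermined is $\mathbb E[XYZ]$, and the best coupling depends on the laws.

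Let $\lambda$ be the uniform probability measure on $\mathbb I=[-1,1]$, and let $\mathcal P_\lambda$ be the set of measures on $\mathbb I^3$ whose three two-dimensional marginals equal $\lambda\otimes\lambda$. In terms of nondecreasing quantile functions $f_i\colon\mathbb I\to\mathbb R$, the largest possible moment is
$$V(f_1,f_2,f_3)=\sup_{\pi\in\mathcal P_\lambda}\int f_1(x)f_2(y)f_3(z)\,d\pi .$$

Gladkov, Kolesnikov and Zimin [2, 3] proved that for uniform marginals the unique optimal plan is the self-similar measure $\sigma$ on the Sierpiński tetrahedron. They also found discrete marginals for which $\sigma$ is not optimal [2, Section 8]. Gvozdev and Kolesnikov [4] showed that $\sigma$ remains optimal for weighted sums of binary digits in which each weight dominates the sum of the later ones, such as the weights $a^{-k}$ with $a\ge2$. Two-point marginals are covered by the pointwise copula bounds of [6] (see also [5]). The problem without pairwise independence is treated in [1].

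The optimality proofs in [2, 4] use reflection symmetry at every dyadic scale, and a general perturbation destroys this symmetry. The authors of [4] ask when $\sigma$ is exactly optimal. We ask a quantitative question instead.

**Problem.** Suppose that the $f_i$ are within $\varepsilon$ of the identity. What is the order of the gap
$$\mathcal G(f_1,f_2,f_3)=V(f_1,f_2,f_3)-\int f_1(x)f_2(y)f_3(z)\,d\sigma\ ?$$

We write $V(f)$ and $\mathcal G(f)$ when the three functions coincide. The known results give $\mathcal G=O(\varepsilon)$, and smooth optimization problems would suggest $\varepsilon^2$. We prove that for every non-affine Lipschitz function $\varphi$ and all small $\varepsilon>0$,
$$c\Bigl(\frac{\varepsilon}{\log(1/\varepsilon)}\Bigr)^{5/2}\le\mathcal G(\mathrm{id}+\varepsilon\varphi)\le C\bigl(\varepsilon\log(1/\varepsilon)\bigr)^{5/2}.$$
We do not determine the exact power of the logarithm.

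The upper bound requires only monotonicity, so it applies to discrete and singular laws. For the Bernoulli convolution $\sum_{k\ge1}\pm a^{-k}$, it shows that the maximal moment near $a=2$ is
$$\frac1{a^3-1}+\frac{(2-a)_+^2}{7}+O\bigl(|2-a|^{5/2-o(1)}\bigr).$$
For fair $n$-sided dice, with $m$ the largest odd divisor of $n$, the maximal centered moment is
$$\frac{n^3-3m}{56}+O\bigl(m^{1/2+o(1)}\bigr).$$

Section 2 fixes notation and records a telescoping identity. Sections 3 and 4 prove the upper and lower bounds, independently of each other. Section 5 derives the expansions.

## 2. Preliminaries

We write $x=\sum_{k\ge1}2^{-k}x_k$ with $x_k=\pm1$ and identify $x$ with its digit sequence. The countably many ambiguous points carry no mass. Let $x*y$ be the point with digits $x_ky_k$. The *Sierpiński plan* $\sigma$ is the law of $(x,y,x*y)$ for independent uniform $x,y$. It is invariant under permutations of the coordinates and under the sign changes in
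$$\Gamma=\{g\in\{-1,1\}^3: g_1g_2g_3=1\}.$$

**Definition 2.1.** A function is *pairwise* if it has the form $H_1(y,z)+H_2(x,z)+H_3(x,y)$ with bounded measurable $H_i$.

A pairwise function has the same integral under all plans in $\mathcal P_\lambda$. Put
$$c_k(x)=\sum_{j<k}2^{-j}x_j,\qquad \tau_0=1,\qquad \tau_k=x_ky_kz_k,\qquad B_k=\{\tau_k\ne\tau_{k-1}\}.$$
Let $\mathcal C_k$ be the set of the $2^{k-1}$ values of $c_k$. Throughout, $L=\log(1/\varepsilon)$.

**Lemma 2.1.** For bounded $f_i$, let $\Pi_k=(f_1(x)-c_k(x))(f_2(y)-c_k(y))(f_3(z)-c_k(z))$. For every $N$, the function
$$f_1(x)f_2(y)f_3(z)+2\sum_{k\le N}\mathbf 1_{B_k}\tau_k\Pi_k-\tau_N\Pi_{N+1}$$
is pairwise.

*Proof.* By summation by parts, it equals $\sum_{k\le N}\tau_k(\Pi_k-\Pi_{k+1})$. Write $f_1-c_k=2^{-k}x_k+(f_1-c_{k+1})$, do the same for the other two factors, and expand. In every term of $\Pi_k-\Pi_{k+1}$, some variable enters only through a factor equal to its $k$-th digit. Multiplication by $\tau_k$ removes that variable. ∎

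For $f_i=\mathrm{id}$ the pairwise terms are $O(8^{-k})$, so we may let $N\to\infty$. This recovers the dual solution of [2], in the form given in [4, Section 4.2.1].

**Corollary 2.1.** The function $D_0=2\sum_k\mathbf 1_{B_k}|x-c_k(x)|\,|y-c_k(y)|\,|z-c_k(z)|$ is nonnegative and vanishes when $z=x*y$. Moreover, $xyz+D_0$ is pairwise.

## 3. Upper Bound for the Gap

**Theorem 3.1.** There is an absolute constant $C$ such that, for $0<\varepsilon\le1/2$ and nondecreasing $f_i$ with $\sup|f_i-\mathrm{id}|\le\varepsilon$,
$$\mathcal G(f_1,f_2,f_3)\le C(\varepsilon L)^{5/2}.$$

The terms $\tau_k\Pi_k$ can be negative only in thin layers around dyadic planes. A direct estimate of these layers gives $\varepsilon^2$. We show that the marginal constraints force a cancellation.

### 3.1. The Rounded Defect

Fix $\pi\in\mathcal P_\lambda$, with expectation $\mathbb E$, and an integer $N$. Put $\rho_k=2^{1-k}$ and $\ell=\rho_N$. Let $\tilde x=c_{N+1}(x)+2^{-N}x_{N+1}$, the point of $\ell\mathbb Z$ nearest to $x$. For $k\le N+1$ set
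$$p_k=|\tilde x-c_k(x)|=x_k(\tilde x-c_k(x)),$$
and define $q_k,r_k$ from $y,z$ in the same way. Then $p_{N+1}=\rho_{N+1}$, and for $k\le N$,
$$p_k\in\ell\mathbb Z\cap[0,\rho_k],\qquad p_k-\rho_{k+1}=x_kx_{k+1}p_{k+1}.\tag{3.1}$$
In particular, $p_j=0$ implies $p_k=\rho_k$ for all $k>j$. Define
$$\mathcal E=\sum_{k\le N+1}\mathbf 1_{B_k}p_kq_kr_k,\qquad d=\mathcal E^{1/3}.$$

**Lemma 3.1.** For $k\le N$ we have $|q_k+r_k-\rho_k|\le p_k+24d$, and likewise after permuting $p,q,r$.

*Proof.* Let
$$v_k=\max_{s_1s_2s_3=-1}\bigl[s_1(p_k-\rho_{k+1})+s_2(q_k-\rho_{k+1})+s_3(r_k-\rho_{k+1})\bigr]-\rho_{k+1},$$
where $s_i=\pm1$. This is the largest of $\rho_k-p_k-q_k-r_k$ and the three numbers of the form $q_k+r_k-p_k-\rho_k$. So it suffices to show that $v_k\le24d$.

By (3.1), the bracket equals $\pm p_{k+1}\pm q_{k+1}\pm r_{k+1}$, with at least one minus sign unless $B_{k+1}$ occurs. Hence $v_k\le v_{k+1}+2\mathbf 1_{B_{k+1}}\min(p_{k+1},q_{k+1},r_{k+1})$. Since $v_{N+1}=0$,
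$$v_k\le2\sum_{j\le N+1}\mathbf 1_{B_j}\min(p_j,q_j,r_j).$$

The indices with $\rho_j\le4d$ contribute at most $8d$ to the sum. If $\rho_j>4d$, then $\max(p_j,q_j,r_j)>\rho_j/4$. Indeed, otherwise $j\le N$, and (3.1) shows that $B_{j+1}$ occurs and that $\mathcal E\ge(\rho_j/4)^3>d^3$. On $B_j$ the minimum is therefore at most $2\sqrt{d^3/\rho_j}$. These bounds sum to at most $4d$. ∎

Put $\kappa_k(x)=p_k(\rho_k-p_k)$ and $\kappa_k(y)=q_k(\rho_k-q_k)$. Since $\kappa_k(x)=\rho_{k+1}^2-p_{k+1}^2$, this function depends only on the digits of index greater than $k$.

Let $A_j$ be the event that $p_jq_jr_j=0$ or that two of $p_j,q_j,r_j$ are at most $\sqrt{\ell\rho_j}$. By pairwise independence, $\pi(A_j)\le C\ell/\rho_j$. Thus
$$W=\mathcal E+\sum_{j\le N}(\ell\rho_j)^{3/2}\mathbf 1_{A_j}\quad\text{satisfies}\quad \mathbb EW\le\mathbb E\mathcal E+C\ell^{5/2}.\tag{3.2}$$

**Lemma 3.2.** Let $j\le k\le N$.

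(i) If $p_k=0$, then $|\kappa_k(y)-q_kr_k|\le24\rho_kd$.

(ii) If $r_j=0$, then $|\kappa_k(x)-\kappa_k(y)|\le24\rho_kd$.

(iii) On $A_j$ we have $\rho_jd\le W/\ell$.

(iv) On $B_j\cap\{p_jr_j\neq0\}$ we have $(\rho_j/\rho_k)\,\kappa_k(y)\le CW/\ell$.

*Proof.* Part (i) follows from Lemma 3.1. In (ii), $r_k$ is $0$ or $\rho_k$, so Lemma 3.1 places $q_k$ within $24d$ of $\rho_k-p_k$ or of $p_k$. Part (iii) follows from $\ell\rho_jd\le\max\{d^3,(\ell\rho_j)^{3/2}\}$.

For (iv), note that
$$\kappa_k(y)/\rho_k\le\operatorname{dist}(\tilde y,\rho_k\mathbb Z)\le\operatorname{dist}(\tilde y,\rho_j\mathbb Z)\le2\kappa_j(y)/\rho_j .$$
Let $m=\max(p_j,r_j)$. Lemma 3.1 gives $\ell\kappa_j(y)\le\ell q_j(2m+24d)$, and $\ell q_jm\le p_jq_jr_j\le\mathcal E$. If $d\le m$ or $d\ge\sqrt{\ell\rho_j}$, then also $\ell q_jd\le\mathcal E$. Otherwise $A_j$ occurs and (iii) applies. ∎

### 3.2. Cancellation Near Dyadic Planes

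**Proposition 3.1.** Let $|\varphi|\le\varepsilon$ and $k\le N$, and put
$$F_k=\mathbf 1_{B_k\cap\{p_k=0\}}\,x_k\,\varphi(c_k(x))\,q_kr_k .$$
Then $|\mathbb EF_k|\le C(\varepsilon/\ell)\,\mathbb EW$.

*Proof.* Write $\kappa=\kappa_k$ and $w=y*z$. Let $T_j$ change the signs of all digits of index at least $j$. Define
$$\Psi(x)=\sum_{c\in\mathcal C_k,\ c<c_{k+1}(x)}\varphi(c),\qquad \Psi_j=\tfrac12(\Psi-\Psi\circ T_j)\quad(j\le k).$$
These functions depend only on the first $k$ digits. Each of them differs by at most $\varepsilon\rho_i/\rho_k$ at two points sharing their first $i-1$ digits. Also $|\Psi_j|\le\varepsilon\rho_j/\rho_k$ and $\int\Psi_j\,d\lambda=0$. Consider
$$U=\bigl(\Psi(x)-\Psi(w)\bigr)\kappa(y)-\sum_{j\le k}\mathbf 1_{\{r_j=0\}}\bigl[\Psi_j(x)\kappa(x)-\Psi_j(w)\kappa(y)\bigr].$$

The pairs $(x,y)$ and $(w,y)$ have the same law. Conditionally on $z$, each of $x$ and $y$ is uniform, so each product in the square bracket has independent factors and mean zero. Hence $\mathbb EU=0$. It remains to prove that $|U-F_k|\le C\varepsilon W/\ell$.

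The first $k$ digits of $w$ are obtained from $x$ by applying $T_j$ for every $j\le k$ such that $B_j$ occurs. Let $w'$ be obtained by applying only those with $p_jr_j=0$, and let $U'$ be $U$ with $w'$ in place of $w$. If no index is omitted, then $U'=U$. If $j$ is the first omitted index, then $w$ and $w'$ share $j-1$ digits, and Lemma 3.2(iv) gives
$$|U-U'|\le2\varepsilon(\rho_j/\rho_k)\kappa(y)\le C\varepsilon W/\ell .$$

Now let $i$ and $j$ be the unique indices with $p_i=0$ and $r_j=0$, taken to be $\infty$ if they do not exist.

*Case $j>k$.* Here $w'=x$ unless $i\le k$ and $B_i$ occurs. In that event, $x$ and $w'=T_ix$ lie on opposite sides of $c_i(x)$, within $\ell/2$ of it. The function $\Psi$ jumps at this point only if $i=k$. So $U'$ is $F_k$ with $q_kr_k$ replaced by $\kappa(y)$, and parts (i) and (iii) of Lemma 3.2 apply.

*Case $j\le k<i$.* Here $F_k=0$ and $w'\in\{x,T_jx\}$, so $\Psi(x)-\Psi(w')=\Psi_j(x)-\Psi_j(w')$. Therefore $U'=\Psi_j(x)(\kappa(y)-\kappa(x))$, and parts (ii) and (iii) apply.

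*Case $i,j\le k$.* Here $\kappa(x)=0$, so $\kappa(y)\le24\rho_kd$ by (ii). With $n=\min(i,j)$, the points $x$ and $w'$ share $n-1$ digits. Together with (i), this gives $|U'|+|F_k|\le C\varepsilon\rho_nd$, and (iii) applies. ∎

*Proof of Theorem 3.1.* We may assume that $\varepsilon$ is small. Choose $N$ so that $K\varepsilon L\le\ell<2K\varepsilon L$, where $K$ is a large absolute constant. Then $\varepsilon\le\ell/4$ and $N\le2L$.

Put $\xi_k=x_k(f_1(x)-c_k(x))$, and define $\xi_k',\xi_k''$ from $y,z$ likewise. Then $\tau_k\Pi_k=\xi_k\xi_k'\xi_k''$ and $|\xi_k-p_k|\le3\ell/4$. If $p_kq_kr_k\ne0$, it follows that $\tau_k\Pi_k\ge p_kq_kr_k/64$.

If $p_k=0$, then $\tau_k\Pi_k\ge\xi_kq_kr_k-C\ell^2\rho_k$. Monotonicity of $f_1$ gives $\xi_k\ge x_k\varphi(c_k(x))$ for $\varphi=f_1-\mathrm{id}$. Let $F_k',F_k''$ be the analogues of $F_k$ for the other two coordinates. In all cases,
$$\mathbf 1_{B_k}\tau_k\Pi_k\ge\tfrac1{64}\mathbf 1_{B_k}p_kq_kr_k+F_k+F_k'+F_k''-C\ell^2\rho_k\mathbf 1_{A_k}.$$

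We have $\sigma(B_k)=0$, and both $\Pi_{N+1}$ and the last term of $\mathcal E$ are $O(\ell^3)$. Lemma 2.1, Proposition 3.1 and (3.2) now give
$$\int f_1(x)f_2(y)f_3(z)\,d(\pi-\sigma)\le-\tfrac1{32}\mathbb E\mathcal E+\frac{CN\varepsilon}{\ell}\bigl(\mathbb E\mathcal E+\ell^{5/2}\bigr)+CN\ell^3 .$$
Since $N\varepsilon/\ell\le2/K$, the right side is at most $C\ell^{5/2}$ when $K$ is large. ∎

## 4. Lower Bound for the Gap

**Theorem 4.1.** Let $\varphi\colon\mathbb I\to\mathbb R$ be Lipschitz and not affine. There is $c>0$ such that, for all sufficiently small $\varepsilon>0$,
$$\mathcal G(\mathrm{id}+\varepsilon\varphi)\ge c\,(\varepsilon/L)^{5/2}.$$

We compare a nearly optimal dual solution with the one in Corollary 2.1. The mixed differences of their difference satisfy approximate linear relations on every cube of the Sierpiński construction. If the gap were too small, these relations would force $\varphi$ to be affine. In this section, constants may depend on $\varphi$.

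### 4.1. Dual Potentials on Sierpiński Cubes

Let $f=\mathrm{id}+\varepsilon\varphi$ and $G=\mathcal G(f)+\varepsilon^5$. Approximate $f$ uniformly by step functions and apply linear programming duality. This gives a pairwise function $H$ such that
$$D_\varepsilon=H-f(x)f(y)f(z)\ge0,\qquad\int D_\varepsilon\,d\sigma\le G .$$
By Corollary 2.1,
$$R:=D_\varepsilon-D_0=H_1(y,z)+H_2(x,z)+H_3(x,y)-\bigl(f(x)f(y)f(z)-xyz\bigr)$$
with bounded $H_i$. The function $\gamma(x,y,z)=f(x)f'(y)f'(z)-x$ is $C\varepsilon$-Lipschitz in $x$. Put
$$P_1(y,z)=H_1(y,z)-\int_0^y\!\!\int_0^z\gamma(s*t,s,t)\,dt\,ds,$$
and define $P_2,P_3$ symmetrically.

Let $\Delta$ denote the mixed difference over a rectangle, $\Delta P(y,y';z,z')=P(y',z')-P(y',z)-P(y,z')+P(y,z)$. Let $\Delta_3$ denote the third mixed difference over a box. For every rectangle $T$ and every $x$,
$$\Delta P_1(T)=\Delta R(x,\cdot,\cdot)(T)+\int_T\bigl[\gamma(x,y,z)-\gamma(y*z,y,z)\bigr]\,dy\,dz.\tag{4.1}$$
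An interval in place of an argument will mean averaging over that interval.

A *cube of level $k$* is obtained by fixing $(x_j,y_j,z_j)\in\Gamma$ for all $j\le k$. A cube $Q$ has children $Q_g$ and grandchildren $Q_{gg'}$, where $g,g'\in\Gamma$. Set
$$\eta_Q=8^k\Bigl(G+4^k\int_QD_\varepsilon\,d\sigma\Bigr),\qquad\theta_Q=L\,\eta_Q^{2/5}.$$
Then $\eta_Q\ge\varepsilon^5$ and $\sum_g\eta_{Q_g}=32\eta_Q$.

To *normalize* $Q$, we map it onto $\mathbb I^3$ by deleting the first $k$ digits, and we multiply $D_0,D_\varepsilon,R,P_i$ by $8^k$. After normalization, each $D\in\{D_0,D_\varepsilon\}$ satisfies
$$D\ge0,\qquad\int D\,d\sigma\le\eta_Q,\qquad|\Delta_3D|\le C\cdot\text{volume}.\tag{4.2}$$
Moreover,
$$|\Delta_3R|\le C\varepsilon,\qquad|\Delta P_1(T)-\Delta R(x,\cdot,\cdot)(T)|\le C\varepsilon|T|.\tag{4.3}$$
The next two lemmas concern a normalized cube. They also hold with the coordinates permuted.

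Our basic tool is the four-point exchange of [2, Example 4.5]. Given $(x,y,z)$, put $x'=y*z$, $y'=x*z$ and $z'=x*y$. By (4.2),
$$\begin{aligned}D(x,y,z)\le{}&D(x',y,z)+D(x,y',z)+D(x,y,z')+D(x',y',z')\\&+C|x-x'|\,|y-y'|\,|z-z'|.\end{aligned}\tag{4.4}$$
Suppose that $(x,y,z)$ is uniform on a dyadic box whose faces have area at least $m$. Then each of the four points on the right has law at most $(4/m)\sigma$. For the last point, this is seen by conditioning on $z$.

**Lemma 4.1.** Let $d\le1/4$ be a power of two, and put
$$Z=[0,d],\quad Z'=[0,d^2],\quad M_-=[\tfrac12-d,\tfrac12],\quad M_+=[\tfrac12,\tfrac12+d],\quad E=[1-d,1].$$
The average of $R$ is $O(d^2+\eta_Q/d^3)$ on each of the following boxes:

(a) $Z'\times M_\pm\times M_\pm$ with any choice of subscripts, $E\times Z\times Z$ and $E\times Z\times Z'$, together with their images under all eight sign changes;

(b) the four corners $gE^3$, $g\in\Gamma$.

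*Proof.* It suffices to bound each $D$. On the boxes listed in $[0,1]^3$, including $E^3$, we have $|y-y'|,|z-z'|\le2d$, and all faces have area at least $d^3$. So (4.4) gives the bound on these boxes and on their images under $\Gamma$. For a point $p=(x,y,z)$, (4.2) gives
$$\sum_{g\in\Gamma}D(-gp)\le\sum_{g\in\Gamma}D(gp)+C|xyz|.$$
Since $|xyz|\le d^2$ in (a), the bound extends to the remaining four sign changes. ∎

**Lemma 4.2.** Let $d\le1$ be a power of two. Let $J,J',K,K'$ be dyadic intervals of length at most $d$, with $K$ and $K'$ containing the same endpoint of $\mathbb I$. Put $m=\min(|J|,|J'|)\cdot\min(|K|,|K'|)$. Then
$$|\Delta P_1(J,J';K,K')|\le C\bigl(\eta_Q/m+d^2\log(2/d)+\varepsilon d\bigr).$$

*Proof.* Let $I_0\supset J,\ I_1,\dots,I_n\supset J'$ be consecutive dyadic intervals of length $d$. The mixed difference telescopes along the chain $J,I_0,\dots,I_n,J'$. For a step involving $I_a$, apply (4.3) with $x$ averaged over $\pm I_a$, the sign being that of the endpoint. The errors from (4.3) total $O(\varepsilon d)$.

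Estimate the resulting averages of $R$ by (4.4). The four points there have first coordinate within $d$ of $\pm I_a$. The sets they range over therefore have bounded overlap along the chain, and their total contribution is $O(\eta_Q/m)$.

In the last term of (4.4) we have $|x-x'|,|y-y'|\le2d$. Also, $|z-z'|$ is at most the length of the smallest dyadic interval containing both members of the step. Each dyadic interval longer than $d$ arises from at most one step, so these lengths sum to $O(\log(2/d))$. ∎

### 4.2. Linear Relations

**Definition 4.1.** Let $Q$ have level $k$. If $\eta_Q>1$, put $\mu(Q)=0\in\mathbb R^3$. Otherwise, let $d_Q$ be the largest power of two not exceeding $\eta_Q^{1/5}$. Then $\mu_i(Q)$ is the mixed difference of $P_i$ over the corresponding projection of $Q$, with each endpoint replaced by the adjacent inner interval of length $2^{-k}d_Q$.

When we normalize a cube, we rescale $\mu$ together with the $P_i$. By (4.3) and (4.4), in the original coordinates,
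$$|\mu(Q)|\le C8^{-k}.\tag{4.5}$$

Let $c$ be the midpoint of the $x$-side of $Q$, and let $T_Q$ be the square concentric with the $(y,z)$-projection of $Q$ and of half its side length. Put
$$\omega_Q=8^k\int_{T_Q}\bigl[\gamma(c,y,z)-\gamma(y*z,y,z)\bigr]\,dy\,dz=O(\varepsilon).$$

**Proposition 4.1.** After normalizing $Q$, we have
$$\sum_g\mu(Q_g)=\mu(Q)+O(\theta_Q),\tag{4.6}$$
$$\sum_{g,g'}(1-g_2g_2')(1-g_3g_3')\,\mu_1(Q_{gg'})=4\omega_Q+O(\theta_Q),\tag{4.7}$$
$$\sum_{g,g'}g_3g_2'\,\langle g',\mu(Q_{gg'})\rangle=O(\varepsilon+\theta_Q).\tag{4.8}$$
The analogous relations hold with the coordinates permuted.

*Proof.* By (4.5), we may assume that $\eta_Q\le2^{-20}$. Put $d=d_Q\le1/16$ and $\theta=\theta_Q$. Since $\varepsilon\le\eta_Q^{1/5}<2d$, the quantities $\eta_Q/d^3$, $d^2\log(2/d)$ and $\varepsilon d$ are all $O(\theta)$.

*Step 1: a common averaging length.* If $Q'$ is a child or grandchild of $Q$, then $\eta_{Q'}\le2^{10}\eta_Q$ and $d_{Q'}\le8d$. Replace the four intervals defining $\mu_i(Q')$, one at a time, by intervals of length $d$ in the coordinates of $Q$. We have $\eta_{Q'}/\min(d_{Q'},d)^2=O(d^3)$, so Lemma 4.2 in $Q'$ bounds each change by $O(\theta)$. We use this common length from now on.

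*Step 2: symmetric rectangles.* With the intervals of Lemma 4.1, put $h(J,K)=\Delta P_1(-J,J;-K,K)$. Apply (4.3) and Lemma 4.1 with $x$ averaged over $M_-$, $Z$, $E$ and $E$, respectively. This shows that
$$h(M_\pm,Z'),\quad h(E,Z'),\quad h(Z,Z'),\quad h(Z,Z)$$
are all $O(\theta)$.

For $J\in\{Z,M_-,M_+,E\}$, the expression $h(J,Z)-h(J,Z')-h(Z,Z)+h(Z,Z')$ is a signed sum of four mixed differences, one in each child. Lemma 4.2 applies to each with $m\ge d^3$. By this and the symmetric argument,
$$h(J,Z)=O(\theta),\qquad h(Z,J)=O(\theta).\tag{4.9}$$
Next, apply (4.1) and Lemma 4.1 with $x$ averaged over $Z'$. For all four choices of subscripts,
$$h(M_\pm,M_\pm)=\omega_Q+O(\theta).\tag{4.10}$$

Consider $h(J,J)-h(J,Z)-h(Z,J)+h(Z,Z)$. For $J=E$ it is $\sum_g\mu_1(Q_g)$, while $h(E,E)=\mu_1(Q)$. This proves (4.6). For $J=M_-$ it is the sum of $\mu_1$ over the four grandchildren with $g_2'=-g_2$ and $g_3'=-g_3$. This proves (4.7).

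*Step 3: the center of a child.* Write $\approx$ for equality up to $O(\varepsilon+\theta)$. Normalize a child $Q_g$, and use Lemma 4.1 there with $2d$ in place of $d$.

Index the eight corner boxes of $Q_{gg'}$ by $v\in\{-1,1\}^3$. The four corners with $v\in\Gamma$ occur in Lemma 4.1, so $R\approx0$ on them. By (4.3), the third difference of $R$ is $\approx0$, and its second differences are $\approx\mu_i(Q_{gg'})$. These conditions determine $R$ on all the corners:
$$R(v)\approx\tfrac14\sum_i\mu_i(Q_{gg'})(v_jv_l-v_i),\qquad\{i,j,l\}=\{1,2,3\}.$$
The corner $v=-g'$ is the central box $g'Z^3$ of the child. Hence $R(g'Z^3)\approx\frac12\langle g',\mu(Q_{gg'})\rangle$.

All second mixed differences of $R$ over the eight central boxes $sZ^3$ are $\approx0$. To see this, move the remaining coordinate to $E$ using (4.3), and apply Lemma 4.1. Thus $R(sZ^3)\approx b+\frac12\langle s,\alpha^g\rangle$ for some $b\in\mathbb R$ and $\alpha^g\in\mathbb R^3$. Taking $s=g'\in\Gamma$ gives
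$$\alpha^g\approx\tfrac14\sum_{g'}g'\,\langle g',\mu(Q_{gg'})\rangle .$$
By (4.3) with $x$ averaged over $Z$, and by Lemma 4.1,
$$\Delta P_1(-Z,Z;-E,-Z)\approx\alpha_2^g,\qquad\Delta P_1(-Z,Z;Z,E)\approx-\alpha^g_2.\tag{4.11}$$

Return to $Q$. By (4.9) and (4.10),
$$h(M_+,M_-)-h(M_-,M_-)-h(M_+,Z)+h(M_-,Z)\approx0 .$$
The left side consists of one mixed difference in each child. Up to the common normalizing factor, this is the first difference in (4.11) when $g_3=1$ and the second when $g_3=-1$. Therefore $\sum_gg_3\alpha_2^g\approx0$, which is (4.8). ∎

### 4.3. A Random Recursion

The errors in Proposition 4.1 grow as we descend, so iterating (4.6) alone is not enough. The other two relations let us descend with weights that decay faster than the errors grow.

**Proposition 4.2.** Every cube $Q$ of level $k$ satisfies $|\mu(Q)|\le C8^{-k}(\varepsilon+\theta_Q)$.

*Proof.* Normalize $Q$. Let $g^1,g^2,\dots$ be independent and uniform on $\Gamma$, with filtration $(\mathcal F_n)$. Let $Q_n$ be the descendant determined by $g^1,\dots,g^n$, and put $\nu_n=4^n\mu(Q_n)$. By (4.5), $|\nu_n|\le C2^{-n}$.

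Consider the $3\times3$ matrix whose $i$-th column is
$$(1-g_jg_j')(1-g_lg_l')\,e_i+\tfrac13(g_jg_l'+g_lg_j')\,g',\qquad\{i,j,l\}=\{1,2,3\}.$$
It equals $\mathrm{Id}+\mathsf A(g)+\mathsf B(g,g')$, where
$$\mathsf A(g)=\tfrac13(gg^{T}-\mathrm{Id}),\qquad\mathsf B_{ii}=g_ig_i'-\tfrac23(g_jg_j'+g_lg_l'),\qquad\mathsf B_{ji}=\tfrac13g_jg_i'\quad(j\ne i).$$
Write $\mathsf A_n=\mathsf A(g^n)$ and $\mathsf B_n=\mathsf B(g^{n-1},g^n)$, with $g^0$ arbitrary.

Since $\mathbb E\eta_{Q_n}=8^n\eta_Q$, Jensen's inequality gives $2^{-n}\|\theta_{Q_n}\|_2\le2^{n/5}\theta_Q$. By Proposition 4.1, the two random vectors
$$\mathbb E[\nu_{n+1}\mid\mathcal F_n]-\nu_n,\qquad\mathbb E\bigl[(\mathrm{Id}+\mathsf A_{n+1}+\mathsf B_{n+2})^T\nu_{n+2}\mid\mathcal F_n\bigr]\tag{4.12}$$
have $L^2$ norm at most $C2^{n/5}(\varepsilon+\theta_Q)$.

Fix a unit vector $m_0$, put $m_{-1}=0$, and define the adapted sequence
$$m_{n+1}=\tfrac34m_n-\tfrac14\bigl(\mathsf A_{n+1}m_n+\mathsf B_{n+1}m_{n-1}\bigr).$$
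The functions $1,g_1,g_2,g_3$ are orthonormal on $\Gamma$. Hence $\mathsf A_{n+1}$ and $\mathsf B_{n+1}$ have mean zero given $\mathcal F_n$, and
$$\mathbb E\,\mathsf A^2=\tfrac29\mathrm{Id},\qquad\mathbb E\,\mathsf B^T\mathsf B=\tfrac{19}9\mathrm{Id},\qquad\mathbb E[\mathsf A_{n+1}\mathsf B_{n+1}\mid\mathcal F_n]=-\tfrac13\mathsf A_n .$$
Also, $m_{n-1}$ is independent of $\mathsf B_{n+1}$. For $v_n=\mathbb E|m_n|^2$ and $u_n=-\mathbb E\langle m_n,\mathsf A_nm_{n-1}\rangle$, we obtain
$$v_{n+1}=\tfrac{83}{144}v_n+\tfrac{19}{144}v_{n-1}+\tfrac1{24}u_n,\qquad u_{n+1}=\tfrac1{18}v_n+\tfrac1{12}u_n .$$
The number $r=33/25$ satisfies
$$\tfrac{83}{144}r+\bigl(\tfrac{19}{144}+\tfrac1{384}\bigr)r^2<1,\qquad\tfrac1{18}+\tfrac r{192}<\tfrac1{16},\qquad r^5>4 .$$
The three left sides are $0.9952\ldots$, $0.06243\ldots$ and $4.007\ldots$. By induction, the first two inequalities give $v_n\le r^{-n}$ and $u_n\le r^{1-n}/16$.

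Finally, let
$$S_n=\mathbb E\langle m_n,\nu_n\rangle-\tfrac14\mathbb E\langle\mathsf B_{n+1}m_{n-1},\nu_{n+1}\rangle .$$
By (4.12) and the Cauchy–Schwarz inequality, the following hold up to errors of order $r^{-n/2}2^{n/5}(\varepsilon+\theta_Q)$:
$$S_n=\mathbb E\langle m_n-\tfrac14\mathsf B_{n+1}m_{n-1},\nu_{n+1}\rangle,$$
$$0=\mathbb E\langle(\mathrm{Id}+\mathsf A_{n+1})m_n,\nu_{n+1}\rangle+\mathbb E\langle\mathsf B_{n+2}m_n,\nu_{n+2}\rangle .$$
Subtracting a quarter of the second line from the first gives $S_n=S_{n+1}$, with an error of the same order. These errors are summable because $r^5>4$. Since $S_0=\langle m_0,\mu(Q)\rangle$ and $S_n\to0$, the proposition follows. ∎

*Proof of Theorem 4.1.* Suppose that the theorem fails. Then $LG^{2/5}=o(\varepsilon)$ along a sequence $\varepsilon\to0$, so $\theta_Q=o(\varepsilon)$ for each fixed cube $Q$.

Iterate (4.6) down to a fixed level $n$ and apply Proposition 4.2 there. This gives $\limsup|\mu(Q)|/\varepsilon\le C4^n8^{-n}$. Since $n$ is arbitrary, $\mu(Q)=o(\varepsilon)$ for every $Q$. Then (4.7) gives $\omega_Q=o(\varepsilon)$.

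Let $I$ be the $x$-side of $Q$, with midpoint $c$. For $x=y*z$,
$$\gamma(x,y,z)-\gamma(c,y,z)=\varepsilon\bigl[\varphi(x)-\varphi(c)+(x-c)(\varphi'(y)+\varphi'(z))\bigr]+O(\varepsilon^2).$$
Reflecting either coordinate of $T_Q$ about its center reflects $x$ about $c$, so the terms containing $\varphi'$ integrate to zero. If $(y,z)$ is uniform on $T_Q$, then $x$ is uniform on the two outer quarters of $I$. Every dyadic interval is the $x$-side of some cube. Hence, on every dyadic interval, the value of $\varphi$ at the midpoint equals its mean over the two outer quarters.

Write $\varphi$ as an affine function plus its Faber–Schauder series $\sum_Ib_It_I$, where $t_I$ is the tent of height one over $I$. Since $\varphi$ is Lipschitz, $M=\sup_I|b_I|/|I|$ is finite. The tent $t_I$ equals $1$ at the midpoint of $I$ and has mean $1/4$ on the outer quarters. The tents of each finer generation vanish at the midpoint, and their sum has mean $1/2$ on the outer quarters. Coarser tents are affine on $I$. Therefore
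$$\tfrac34|b_I|\le\tfrac12\sum_{j\ge1}M2^{-j}|I|=\tfrac12M|I| .$$
So $M\le\frac23M$, and $\varphi$ is affine, a contradiction. ∎

**Remark 4.1.** Theorem 4.1 needs some regularity assumption. The binary expansion functions of [4] give discontinuous monotone directions along which the gap is zero.

## 5. Second-Order Expansions of the Value

Put $\hat f_k=\int f(x)\,x_k\,d\lambda$.

**Corollary 5.1.** If $f$ is nondecreasing and $\sup|f-\mathrm{id}|\le\varepsilon\le1/2$, then
$$V(f)=\sum_{k\ge1}\hat f_k^{\,3}+O\bigl((\varepsilon L)^{5/2}\bigr).$$
The exponent $5/2$ cannot be increased.

*Proof.* The integral of $f(x)f(y)f(z)$ against $\sigma$ is the sum of the cubes of all Walsh coefficients of $f$. The coefficients other than the $\hat f_k$ are also coefficients of $f-\mathrm{id}$, so by Bessel's inequality they contribute at most $\varepsilon^3$ in absolute value. Now apply Theorems 3.1 and 4.1. ∎

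**Proposition 5.1.** Let $f$ be nondecreasing with mean zero, let $F(x)=\sum a_kx_k$, and suppose that both are uniformly within $O(\varepsilon)$ of the identity. Assume that
$$\Lambda(c)=\int_{x>c}(f-F)\,d\lambda=O(\varepsilon^2)$$
uniformly in $c$, and put $\Lambda_j=\sum_{c\in\mathcal C_j}\Lambda(c)$. Then
$$V(f)=\sum_ka_k^3+4\sum_j4^{-j}\Lambda_j+O\bigl((\varepsilon L)^{5/2}\bigr).$$

*Proof.* The digit $x_k$ jumps by $2$ at the points of $\mathcal C_k$ and by $-2$ at the points of $\mathcal C_j$ for $j<k$. Hence
$$\delta_k:=\hat f_k-a_k=2\Lambda_k-2\sum_{j<k}\Lambda_j .$$
We have $|\delta_k|\le C\min(2^k\varepsilon^2,\varepsilon)$, $\sum\delta_k^2\le C\varepsilon^2$ and $\sum|a_k-2^{-k}|\le C\varepsilon$. Expanding the cubes gives
$$\sum\hat f_k^{\,3}=\sum a_k^3+3\sum4^{-k}\delta_k+O(\varepsilon^3).$$
Since $3\sum4^{-k}\delta_k=4\sum4^{-j}\Lambda_j$, Corollary 5.1 completes the proof. ∎

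### 5.1. Geometric Binary Expansions Without Domination

For $a>1$, let $V_a$ be the maximum of $\mathbb E[XYZ]$ over pairwise independent variables, each distributed as $F(x)=\sum a^{-k}x_k$. By [2, 4], $V_a=1/(a^3-1)$ for $a\ge2$. For $a<2$, the function $F$ is no longer monotone.

**Theorem 5.1.** For $a=2-\varepsilon$ with $\varepsilon\downarrow0$,
$$V_a=\frac1{a^3-1}+\frac{\varepsilon^2}7+O\bigl((\varepsilon L)^{5/2}\bigr).$$
In particular, $V_a$ is differentiable at $a=2$ but has no second-order Taylor expansion there.

*Proof.* Both $F$ and its nondecreasing rearrangement $f$ are within $\beta=\varepsilon/(1-\varepsilon)$ of the identity. We have
$$\Lambda(c)=\min_t\Bigl[\int_{x<c}(F-t)_+\,d\lambda+\int_{x>c}(t-F)_+\,d\lambda\Bigr].$$
Indeed, the bracket equals $\int(f-t)_+\,d\lambda-\int_{x>c}(F-t)\,d\lambda$, which is smallest at $t=f(c)$. We may thus restrict to $|t-c|\le\beta$, and then only $|x-c|\le3\beta$ contributes. In particular, $\Lambda=O(\varepsilon^2)$.

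Let $c=\sum_{i<j}2^{-i}s_i\in\mathcal C_j$ with $2^{-j}\ge\sqrt\varepsilon$. Put $b=\sum_{i<j}a^{-i}s_i$, so that $|b-c|\le\beta$. The left and right limits of $F$ at $c$ are $b+w_j$ and $b-w_j$, where
$$w_j=\sum_{i>j}a^{-i}-a^{-j}=2^{-j}\varepsilon+O(\varepsilon^2).$$

If $|x-c|\le3\beta$, the digits of $x$ differ from those of the corresponding one-sided expansion of $c$ only at indices $i\ge\log_2(1/\varepsilon)-C$. Over these indices, $\sum(a^{-i}-2^{-i})=O(\varepsilon^2L)$. Therefore
$$F(x)=b-w_j\operatorname{sgn}(x-c)+(x-c)+O(\varepsilon^2L).$$
The bracket is then
$$\tfrac14(w_j+b-t)_+^2+\tfrac14(w_j-b+t)_+^2+O(\varepsilon^3L),$$
and minimizing over $t$ gives $\Lambda(c)=\frac124^{-j}\varepsilon^2+O(\varepsilon^3L)$.

The levels with $2^{-j}<\sqrt\varepsilon$ contribute $O(\varepsilon^{5/2})$ to $\sum4^{-j}\Lambda_j$. Hence
$$4\sum_j4^{-j}\Lambda_j=\varepsilon^2\sum_j8^{-j}+O(\varepsilon^{5/2})=\frac{\varepsilon^2}{7}+O(\varepsilon^{5/2}),$$
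and Proposition 5.1 applies. ∎

### 5.2. Fair Dice

Let $M_n$ be the largest centered third mixed moment of three pairwise independent variables, each uniform on $\{1,\dots,n\}$.

**Theorem 5.2.** If $m$ is the largest odd divisor of $n$, then
$$M_n=\frac{n^3-3m}{56}+O\bigl(\sqrt m\,\log^{5/2}(2m)\bigr).$$

*Proof.* We first use the reflection idea of [2]. The absolute value of a centered $2n$-sided die is $n/2$ plus a centered $n$-sided die. So $\mathbb E[XYZ]\le\mathbb E|XYZ|$ gives $M_{2n}\le n^3/8+M_n$. Equality is attained by multiplying an optimal triple of absolute values by an independent uniform element of $\Gamma$. Thus $M_n-n^3/56$ depends only on $m$, and we may assume that $n\ge3$ is odd.

Divide $\mathbb I$ into $n$ equal intervals, and let $f$ send each point to the midpoint of its interval. Then $M_n=(n/2)^3V(f)$. Apply Proposition 5.1 with $F=\mathrm{id}$ and $\varepsilon=1/n$. Here
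$$\Lambda(c)=-\frac{t(1-t)}{n^2},$$
where $t$ is the fractional part of $n(c+1)/2$.

Since $n$ is odd, as $c$ runs over $\mathcal C_j$, the number $t$ runs over the odd multiples of $2^{-j}$ in $(0,1)$. The mean of $t(1-t)$ over these points is $\frac16+\frac134^{-j}$. Hence
$$4\sum_j4^{-j}\Lambda_j=-\frac2{n^2}\sum_j2^{-j}\Bigl(\frac16+\frac{4^{-j}}3\Bigr)=-\frac3{7n^2}.$$
So $V(f)=\frac17-\frac3{7n^2}+O(n^{-5/2}\log^{5/2}n)$, and multiplying by $(n/2)^3$ proves the theorem. ∎
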